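# Chance-Constrained Personalized LLM Routing with the Satisfaction Queue Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual routers keep two records for each user: a preference estimate and a virtual queue of missing satisfaction. We ask whether personalization survives when the estimator is deleted, so that each decision depends only on the current prompt and the queue length. It does. Under a $d$-dimensional logistic preference model, one lookup table, built from the prompt distribution and shared by all users, meets the chance constraint and has cost regret $\widetilde O(T^{(d+3)/(d+5)})$ against each user's own oracle. For every $d\ge2$, we prove that no table indexed by an integer satisfaction queue achieves a better exponent, even with two models. A router that sees the round number and the exact count of satisfied responses still has worst-case regret $\Omega(T^{(d+1)/(d+3)})$.

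## 1 Introduction

An LLM router saves money by sending a prompt to a cheap model when that model is likely to be good enough. What counts as good enough varies between users. Anjarlekar, Etesami and Srikant (2026) study how to learn this online while requiring the binary satisfaction outcomes $Y_t$ to obey

$$\mathbb P\Big(\sum_{t=1}^T Y_t\ge(1-\epsilon)T\Big)\ge1-\delta. \tag{1}$$

Their router has two components. A logistic estimator learns the user's preferences, and a virtual queue sets the price of satisfaction. Their ablation study removes the queue and the safety buffer. We ask about the remaining ablation: *can the queue personalize without the estimator?*

The queue looks too coarse for this task. It records neither the past prompts nor the models that answered them, and it is one number facing $d$ unknown parameters. However, the expected cost of a routing policy is the same for every user. We can therefore list candidate policies by increasing cost and assign them to consecutive ranges of queue lengths. A policy that satisfies the user often enough stops the queue from climbing further, so the queue searches for the cheapest adequate policy.

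Our contributions are the following.

- We give a router whose entire per-user state is the queue. Its regret is $\widetilde O(T^{(d+3)/(d+5)})$, and it meets (1) even if the preference model is wrong.
- We prove a matching lower bound for every table indexed by the integer queue, sorted by cost or not. This determines how much regret the estimator saves.
- We show that a clock and an exact success count cannot restore $\sqrt T$ regret.

**Table 1.** Worst-case regret for fixed $d\ge2$ and $\delta=1/T$, up to logarithmic factors.

| Per-user state | Upper bound | Lower bound |
|---|---|---|
| Feedback history and queue (Anjarlekar et al., 2026) | $T^{1/2}$ | not studied here |
| Round number and success count (this paper) | $T^{(d+3)/(d+5)}$ | $T^{(d+1)/(d+3)}$ |
| **Integer queue alone (this paper)** | $T^{(d+3)/(d+5)}$ | $T^{(d+3)/(d+5)}$ |

## 2 Related Work

**Routing and online learning with constraints.** Virtual queues and dual variables are standard tools for cumulative constraints (Neely, 2010; Agrawal and Devanur, 2016). Woisetschläger et al. (2026) and Anjarlekar et al. (2026) study LLM routing with satisfaction guarantees. We take our model, oracle and buffered queue from the latter paper, which is the closest work. Its queue only weighs cost against predictions supplied by an estimator.

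**Learning with little memory.** Finite-memory bandits go back to Robbins (1956) and Cover and Hellman (1970). Moving through a fixed list of behaviors until one is adequate is the idea behind Ashby's (1952) homeostat and Mårtensson's (1985) universal stabilizer. The closest algorithm is the aspiration-level automaton of Liu and Halpern (2020), which they evaluate by simulation. Its counter is a random walk like our queue, but it also stores an arm and an aspiration level. We are not aware of earlier regret rates, upper or lower, for learning with the constraint queue as the only memory.

**Techniques.** Our upper bound uses displacement along normals, as in Dudley's (1974) approximation of convex bodies. Our lower bound uses the potential of a birth-death chain (Sinai, 1982), a contact-point argument in the spirit of the Alexandrov–Bakelman–Pucci estimate (Caffarelli and Cabré, 1995), determinant doubling (Abbasi-Yadkori et al., 2011), and Warren's (1968) bound on sign patterns.

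## 3 Problem Formulation

### 3.1 Routing and Satisfaction Model

Prompts $p_t$ are i.i.d. In round $t$ the router selects one of $K$ models $a_t$, pays a known cost $c(a_t)\in[0,1]$, and observes $Y_t$. Write $q=1-\epsilon\in(1/2,1)$, and let $\delta\in(0,1/2)$.

**Assumption 3.1 (Preferences and fallback).** A user is a vector $\theta$ in $\Theta=\{\theta\in\mathbb R^d:|\theta|\le S\}$. A fallback model satisfies every user on every prompt with known probability $\nu>q$. Any other model $a$ succeeds with conditional probability $\mu(\phi(p_t,a)^\top\theta)$, where $\mu$ is the logistic function and the known features satisfy $|\phi|\le L$. We put $\Delta=\nu-q$.

A *policy* $\pi$ maps prompts to distributions over models. Let $c(\pi)$ be its expected cost and $s_\theta(\pi)$ its satisfaction probability. Let $\pi^*_\theta$ attain

$$c^*_\theta=\min\{c(\pi):s_\theta(\pi)\ge q\}.$$

The minimum is attained because the set of policies is weak-* compact.

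### 3.2 Oracle and Cost Regret

Let $\mathrm{OPT}_\theta$ be the least expected total cost of a stationary policy that satisfies (1) for user $\theta$. Define

$$\mathrm{Regret}_T(\theta)=\mathbb E\Big[\sum_t c(a_t)-\mathrm{OPT}_\theta\Big],\qquad \mathrm{Regret}^+_T(\theta)=\mathbb E\Big[\Big(\sum_t c(a_t)-\mathrm{OPT}_\theta\Big)^+\Big].$$

The first is the regret of Anjarlekar et al. The second is at least as large. It gives no credit for money saved on the runs in which (1) permits failure.

**Lemma 3.2 (Oracle cost).** If $\log(1/\delta)\le\Delta^2T$, then
$$-\sqrt T/\Delta\le \mathrm{OPT}_\theta-Tc^*_\theta\le\sqrt{T\log(1/\delta)}/\Delta .$$

### 3.3 Routers Without an Estimator

**Definition 3.3 (Queue-only router).** A queue-only router consists of a buffered target $r\in[q,1)$ and a table of policies $(\pi_k)_{k\ge0}$. It starts at $Q_1=0$, draws $a_t\sim\pi_{Q_t}(\cdot\mid p_t)$, and updates

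$$Q_{t+1}=(Q_t+A_t-Y_t)^+,\qquad A_t\ \text{i.i.d. Bernoulli}(r). \tag{2}$$

With $A_t=r$, update (2) is the queue of Anjarlekar et al. divided by its step size. We round the increments at random because the fractional part of a real-valued queue can encode elapsed time. Access to time is treated separately.

**Definition 3.4 (Counting router).** A counting router uses a policy $\pi_{t,W_t}$ in round $t+1$, where $W_t=\sum_{j\le t}Y_j$.

In both classes the table may depend on $T$, $\delta$, the known model parameters and the prompt distribution, but not on $\theta$. Knowledge of the prompt distribution is an assumption that Anjarlekar et al. do not need. Our lower bounds hold even with this knowledge.

## 4 The Cost-Ladder Router

### 4.1 Building the Ladder

Put $\Lambda=\log(2T/\delta)$ and $\gamma=(\Lambda/T)^{2/(d+5)}$. Scan a finite $(\gamma/L)$-net of $\Theta$ in increasing order of $c^*_\theta$. Keep a point $\theta$ unless some previously kept point $\theta'$ has $s_\theta(\pi^*_{\theta'})\ge q-\gamma$. Call the kept points $\theta_1,\dots,\theta_N$. This step is performed once, offline, and uses no feedback.

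### 4.2 Model Selection

Set

$$w=1+\lceil\Lambda/\gamma\rceil,\qquad \rho=\frac{(N+1)w+\sqrt{T\Lambda}}{T},\qquad r=q+\rho,\qquad\beta=\frac{\rho+3\gamma}{\Delta}.$$

For $i\le N$, *rung* $i$ is the policy that uses the fallback with probability $\beta$ and $\pi^*_{\theta_i}$ otherwise. Rung $N+1$ always uses the fallback.

**Algorithm 1 (Cost-Ladder Router).** Start at $Q_1=0$. In each round:

1. Route the prompt using rung $\min\{N+1,\ 1+\lfloor Q_t/w\rfloor\}$.
2. Observe $Y_t$ and apply (2).

## 5 Theoretical Guarantees

We first bound the ladder and the queue, and then state the regret bounds. Full proofs are in Appendix A.

### 5.1 Control of the Ladder and the Queue

The net has order $\gamma^{-d}$ points, but far fewer are kept when $d\ge 2$.

**Lemma 5.1 (Short ladder).** For $\gamma\le1$ we have $N\le C(d,L,S)\,\gamma^{-(d+1)/2}$. For every $\theta\in\Theta$, some $i\le N$ satisfies
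$$c(\pi^*_{\theta_i})\le c^*_\theta+\gamma/\Delta,\qquad s_\theta(\pi^*_{\theta_i})\ge q-2\gamma .$$

**Lemma 5.2 (An adequate rung blocks the queue).** Let $a\ge0$. Suppose the probability of success given the past is at least $r+\gamma$ whenever $Q_t\in[a,a+w)$. Then
$$\mathbb P\big(\max_{t\le T+1}Q_t\ge a+w\big)\le\delta^2/(4T).$$

### 5.2 Main Guarantees

**Theorem 5.3 (The queue suffices).** There is $C=C(d,L,S)$ such that, whenever $\gamma\le\Delta/C$, Algorithm 1 satisfies (1) and, for every $\theta\in\Theta$,

$$\mathrm{Regret}_T(\theta)\le\mathrm{Regret}^+_T(\theta)\le\frac C\Delta\,T^{\frac{d+3}{d+5}}\Big(\log\frac{2T}\delta\Big)^{\frac2{d+5}}.$$

Constraint (1) holds however the prompts and the non-fallback models behave.

**Theorem 5.4 (The exponent is optimal).** Fix $d\ge2$, $L,S>0$ and $1/2<q<\nu<1$. There are an instance with $K=2$ and constants $C,T_0$ such that the following holds for $T\ge T_0$ and $e^{-T^{1/3}}\le\delta<1/2$. Every queue-only router that satisfies (1) for all users has

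$$\sup_\theta\mathrm{Regret}^+_T(\theta)\ge T^{\frac{d+3}{d+5}}(\log T)^{-C}.$$

If also $\delta\le T^{-1/3}$, the same bound holds for $\sup_\theta\mathrm{Regret}_T(\theta)$.

*Proof sketch.* The ladder has about $\gamma^{-(d+1)/2}$ rungs of width about $1/\gamma$. The buffer must pay for climbing all of them, and the approximation costs $\gamma T$. Balancing these terms gives Theorem 5.3.

For Theorem 5.4, suppose a table has regret $\gamma T$. In each ball of users, consider the user whose queue is trapped earliest. The trap must have length of order $1/\gamma$, since a shorter one would also hold nearby users for whom its policies are poor. A stretch of the table of this length can play this role only for ball centers in a set of volume about $\gamma^{(d+1)/2}$. The table therefore needs about $\gamma^{-(d+3)/2}$ entries, while users can afford to traverse only about $\gamma T$ of them. ∎

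**Theorem 5.5 (A clock does not replace the estimator).** Fix $d\ge2$ and $1/2<q<\nu$, and let $LS$ be sufficiently large in terms of $d$ and $q$. There is an instance with $K=3$ on which every counting router that satisfies (1) for all users with $\delta=1/T$ has
$$\sup_\theta\mathrm{Regret}_T(\theta)=\Omega\big(T^{\frac{d+1}{d+3}}\big).$$

**Remark 5.6.** The proof of Theorem 5.3 also covers $A_t=r$, and hence the original real-valued queue. It remains valid if the positive part in (2) is dropped and rung 1 is used at negative values. These two changes give a counting router, which supplies the upper bound in the middle row of Table 1.

## 6 Conclusion

A satisfaction queue can personalize a router by itself. In fixed dimension $d\ge2$, its minimax regret exponent is $(d+3)/(d+5)$, and sorting policies by cost attains it. We have not optimized the dependence of the constants on $d$. The exact exponent for counting routers, and for arbitrary functions of a real-valued queue, remains open.

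## A Proofs

Constants written as $C$ or hidden in $\lesssim$ depend only on $d,L,S$ in Sections A.1–A.3. Afterwards they may also depend on $q$ and $\nu$. They never depend on $T$, $\delta$ or the router.

### A.1 Oracle Cost

Suppose $s_\theta(\pi)\ge q-x$ with $x\ge0$. Let $\pi^b$ use the fallback with probability $b$ and $\pi$ otherwise. Then

$$s_\theta(\pi^b)\ge q-x+b\Delta,\qquad c(\pi^b)\le c(\pi)+b,\qquad c^*_\theta\le c(\pi)+x/\Delta. \tag{3}$$

The last inequality follows from the first two if $x\le\Delta$, and is trivial otherwise.

*Proof of Lemma 3.2.* A stationary policy produces i.i.d. outcomes. By Hoeffding's inequality, it violates (1) if $s_\theta(\pi)<q-T^{-1/2}$. It satisfies (1) if $s_\theta(\pi)\ge q+\sqrt{\log(1/\delta)/T}$. Apply (3) to the oracle's policy for the lower bound and to $\pi^*_\theta$ for the upper bound. ∎

### A.2 Length of the Ladder

*Proof of Lemma 5.1.* Let $\theta^\circ$ be a net point within $\gamma/L$ of $\theta$. Then $|s_\theta(\pi)-s_{\theta^\circ}(\pi)|\le\gamma$ for all $\pi$, so (3) gives $c^*_{\theta^\circ}\le c^*_\theta+\gamma/\Delta$. By the scanning rule, some kept policy has cost at most $c^*_{\theta^\circ}$ and satisfaction at least $q-\gamma$ for $\theta^\circ$. This proves the second claim.

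For the first claim, let $M=M(L)\ge1$ bound the gradient and Hessian of $\theta\mapsto s_\theta(\pi)$ for all $\pi$. Put $b=\gamma/M$, and let $Mg_i$ be the gradient of $s_\theta(\pi^*_{\theta_i})$ at $\theta=\theta_i$. For $j>i$ we have $s_{\theta_j}(\pi^*_{\theta_i})<s_{\theta_i}(\pi^*_{\theta_i})-\gamma$. With $y=\theta_j-\theta_i$, Taylor's theorem gives
$$g_i^\top y\le-b+|y|^2/2 .$$

Consider the tube
$$\mathcal T_i=\{\theta_i+tg_i+v:\ 1/4\le t\le1/2,\ |v|^2\le b/8\}.$$
It lies in the ball of radius $S+1$ about the origin. Its volume is $\gtrsim b^{(d-1)/2}\ell_i$, where $\ell_i=|g_i|+\sqrt b$. For $z\in\mathcal T_i$ we have $|z-\theta_i|\le\ell_i$, and

$$
\begin{aligned}
|z-\theta_j|^2-|z-\theta_i|^2&=|y|^2-2tg_i^\top y-2v^\top y\\
&\ge b/2+|y|^2/2-2|v||y|\ \ge\ b/2-2|v|^2\ \ge\ b/4 .
\end{aligned}
$$

Let $D_i(z)=\min_{j\ge i}|z-\theta_j|$, which is nondecreasing in $i$. For $i<N$, the display gives $D_{i+1}-D_i\ge b/(10\ell_i)$ on $\mathcal T_i$. Integrating over the ball of radius $S+1$ and summing over $i$,
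$$(N-1)\,b^{(d+1)/2}\lesssim\int(D_N-D_1)\lesssim1 .\qquad∎$$

### A.3 Satisfaction and Cost of Algorithm 1

*Proof of Lemma 5.2.* Put $X_t=(A_t-Y_t)\mathbf 1\{Q_t\in[a,a+w)\}$. When the indicator is one, $X_t\in[-1,1]$ has conditional mean at most $-\gamma$. Hoeffding's lemma therefore gives $\mathbb E[e^{2\gamma X_t}\mid\text{past}]\le1$.

Suppose the queue first reaches $a+w$ at time $t_1$. Let $t_0<t_1$ be the last earlier time at which it is below $a+1$. During $[t_0,t_1)$ the queue lies in $[a,a+w)$ and is not truncated at zero. Hence $\sum_{t=t_0}^{t_1-1}X_t\ge w-1$. Ville's inequality and a union bound over the starting time bound the probability by $Te^{-2\gamma(w-1)}\le\delta^2/(4T)$. ∎

*Proof of Theorem 5.3.* Lemma 5.1 gives $(N+1)w\lesssim\Lambda\gamma^{-(d+3)/2}=\gamma T$. Also $\sqrt{T\Lambda}\le\gamma T$, so $\rho\lesssim\gamma$. For large enough $C$, the hypothesis ensures $\beta\le1$ and $\nu\ge r+\gamma$, and Lemma 3.2 applies.

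**Satisfaction.** Lemma 5.2, applied to the fallback rung, gives $Q_{T+1}\le(N+1)w$ except with probability $\delta/2$. Hoeffding's inequality gives $\sum_t A_t\ge rT-\sqrt{T\Lambda}$ except with probability $\delta/2$. When both hold,
$$\sum_tY_t\ge\sum_tA_t-Q_{T+1}\ge qT .$$
This argument uses no property of the other models or of the prompts.

**Cost.** Take $i$ from Lemma 5.1. By (3), rung $i$ has satisfaction at least $q-2\gamma+\beta\Delta=r+\gamma$. By Lemma 5.2, only rungs $1,\dots,i$ are used, except with probability $1/T$. Each of them costs at most $c^*_\theta+\gamma/\Delta+\beta$. The realized cost differs from $\sum_tc(\pi_{Q_t})$ by a martingale whose expected absolute value is at most $\sqrt T$. Lemma 3.2 now gives
$$\mathrm{Regret}_T^+(\theta)\le T(\rho+4\gamma)/\Delta+2\sqrt T/\Delta+1\lesssim\gamma T/\Delta.\qquad∎$$

### A.4 Proof of the Lower Bound for Queue-Only Routers

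Throughout, $T$ is sufficiently large.

#### A.4.1 The instance

The prompt $z$ is uniform on the unit ball of $\mathbb R^d$. The fallback costs 1. The other model is free and has feature vector $(L/3)(2e_1+z)$. After rescaling the user parameter by $3\sigma/L$, its success probability is
$$f_\theta(z)=\mu\big(\sigma(2e_1+z)^\top\theta\big).$$

We consider only users in the cube $\mathcal U=e_1+[-2h,2h]^d$. Choose $h$ so small that $|\theta-e_1|\le1/6$ on $\mathcal U$. Then $(2e_1+z)^\top\theta\in[1/2,7/2]$. Choose $\sigma>0$ so small that these users are admissible and $\mu(4\sigma)<q$.

Identify a policy with its probability $\pi(z)$ of choosing the free model. Then
$$c(\pi)=1-\mathbb E\pi,\qquad s_\theta(\pi)=\nu-\mathbb E[\pi(\nu-f_\theta)]\in[1/2,\nu].$$

Let $\operatorname{logit}=\mu^{-1}$. For complex $\theta$ in the polydisc of radius $4h$ about $e_1$, we have $|s_\theta(\pi)-s_{e_1}(\pi)|=O(h)$ uniformly in $\pi$. We decrease $h$ until $\operatorname{logit}s_\theta(\pi)$ is holomorphic and bounded on this polydisc, uniformly in $\pi$. From now on $h$ is a constant.

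Let $\hat\theta=\theta/|\theta|$ and $I_\theta(z)=\mathbf 1\{z^\top\hat\theta\ge y_\theta\}$, where $y_\theta$ is chosen so that $s_\theta(I_\theta)=q$. Since $2\Delta\le\mathbb EI_\theta\le\Delta/(\nu-\mu(4\sigma))<1$, the threshold $y_\theta$ stays away from $\pm1$. Let $f^*_\theta$ be the value of $f_\theta$ at the threshold, and put $\lambda_\theta=1/(\nu-f^*_\theta)\in[2,1/\Delta]$. Define the *loss*

$$\mathcal L_\theta(\pi)=c(\pi)-c(I_\theta)-\lambda_\theta(s_\theta(\pi)-q)=\lambda_\theta\,\mathbb E\big[|\pi-I_\theta|\,|f_\theta-f^*_\theta|\big].$$

The loss is bounded and nonnegative. In particular, $c(I_\theta)=c^*_\theta$.

**Lemma A.1 (Distant users share no good policy).** For all $\pi$ and all $\theta,\theta'\in\mathcal U$,
$$\mathcal L_\theta(\pi)+\mathcal L_{\theta'}(\pi)\gtrsim|\theta-\theta'|^2 .$$

*Proof.* Let $I,I'$ be indicators of halfspaces with unit normals $u,u'$ and thresholds $y,y'$ bounded away from $\pm1$. Put $D=\mathbb E|I-I'|$. Where $I\ne I'$, we have $|\pi-I|+|\pi-I'|=1$. Projections of $z$ have bounded density, so outside a set of probability $D/2$, both $|z^\top u-y|$ and $|z^\top u'-y'|$ are $\gtrsim D$. Moreover, $\mathbb E[zI]=bu$ and $\mathbb E[zI']=b'u'$ with $b,b'\gtrsim1$. Hence $D\ge|bu-b'u'|\gtrsim|u-u'|$, and

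$$\mathbb E\big[|\pi-I||z^\top u-y|\big]+\mathbb E\big[|\pi-I'||z^\top u'-y'|\big]\gtrsim D^2\gtrsim|u-u'|^2. \tag{4}$$

Take $I=I_\theta$ and $I'=I_{\theta'}$. Since $|f_\theta-f_\theta^*|\gtrsim|z^\top\hat\theta-y_\theta|$, the two losses sum to $\gtrsim D^2$, and $|\hat\theta-\hat\theta'|\lesssim D$.

It remains to compare the norms. From $s_\theta(I)=s_{\theta'}(I')$ we get $|s_\theta(I)-s_{\theta'}(I)|\le D$. Replacing $\theta'$ by $|\theta'|\hat\theta$ changes this difference by $O(D)$. The derivative of $t\mapsto s_{t\hat\theta}(I)$ is $\gtrsim1$ on $[5/6,7/6]$. Thus $\big||\theta|-|\theta'|\big|\lesssim D$, and so $|\theta-\theta'|\lesssim D$. ∎

#### A.4.2 Reduction to cumulative loss

We will prove the following statement.

**Proposition A.2.** Suppose that $R\ge1$ and that a queue-only router satisfies
$$\mathbb P_\theta\Big(\sum_{t\le T}\mathcal L_\theta(\pi_{Q_t})\le R\Big)\ge\frac14\qquad\text{for all }\theta\in\mathcal U. \tag{5}$$
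Then $R\ge T^{(d+3)/(d+5)}(\log T)^{-C}$.

To deduce Theorem 5.4, write
$$\sum_t\mathcal L_\theta(\pi_{Q_t})=\Big(\sum_tc(a_t)-Tc^*_\theta\Big)-\lambda_\theta(W_T-qT)+M_T,$$
where $(M_t)$ is a martingale with bounded increments. Lemma 3.2 gives $\mathrm{OPT}_\theta\le Tc^*_\theta+T^{2/3}/\Delta$.

The event $W_T\ge qT$ has probability at least $1/2$. The events $\sum_tc(a_t)\le\mathrm{OPT}_\theta+8\,\mathrm{Regret}^+_T(\theta)$ and $|M_T|\le C\sqrt T$ each have probability at least $7/8$. So (5) holds with $R=8\sup_\theta\mathrm{Regret}^+_T(\theta)+CT^{2/3}$.

If $\delta\le T^{-1/3}$, then $\mathbb EW_T\ge qT-T^{2/3}$. Taking expectations and using Markov's inequality gives (5) with $R=2(\sup_\theta\mathrm{Regret}_T(\theta))^++CT^{2/3}$. Both claims of the theorem follow because $(d+3)/(d+5)>2/3$.

For the rest of Section A.4, assume (5) and put $\gamma=R/T$. We may assume that $\gamma$ is below a small constant, since otherwise there is nothing to prove.

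#### A.4.3 The potential of the queue

Define
$$U_j(\theta)=\sum_{l=1}^j\big(\operatorname{logit}s_\theta(\pi_l)-\operatorname{logit}r\big),\qquad F_{ij}=U_j-U_i,\qquad H_k=\sum_{0\le i\le j<k}e^{F_{ij}}.$$

The *length* of a pair $i\le j$ is $\omega(i,j)=\sum_{l=i+1}^j\mathbb E\pi_l\le j-i$. Differentiating and using $2+z_1\ge1$, we obtain on $\mathcal U$

$$\partial_1F_{ij}\gtrsim\omega(i,j),\qquad|\nabla F_{ij}|+\|\nabla^2F_{ij}\|\lesssim\omega(i,j). \tag{6}$$

We also have $H_1=1$ and $H_k\ge k$. Since $r\ge q$ and $s_\theta\le\nu<1$,

$$H_{k+1}\le H_k+1+e^{F_{k-1,k}}H_k\lesssim H_k. \tag{7}$$

Put $T_1=q(1-\nu)T/8$.

**Lemma A.3 (Loss before a hitting time).** If $H_k(\theta)\le T_1$, then
$$\sum_{i\le j<k}e^{F_{ij}(\theta)}\mathcal L_\theta(\pi_i)\lesssim R.$$

*Proof.* Let the queue run indefinitely. From state $i$ it moves up with probability $u_i=r(1-s_\theta(\pi_i))\ge q(1-\nu)$. If $i\ge1$, it moves down with probability $(1-r)s_\theta(\pi_i)$. By the gambler's ruin formula, the expected number of visits to $i$ before hitting $k$ is
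$$u_i^{-1}\sum_{j=i}^{k-1}e^{F_{ij}(\theta)}.$$
The expected hitting time is therefore at most $T/8$.

Let $X$ be the loss accumulated before hitting $k$. Markov's inequality and (5) give $\mathbb P(X\le R)\ge1/8$. The same bound holds from every starting state $i<k$, because a chain started at 0 must visit $i$ before $k$. Restart the chain when its accumulated loss first exceeds $R$. This gives
$$\max_i\mathbb E_iX\le R+C+\tfrac78\max_i\mathbb E_iX,$$
where $\mathbb E_i$ denotes expectation from state $i$. These expectations are finite, so $\mathbb E_0X\lesssim R$. The visit formula and $u_i\le1$ finish the proof. ∎

For $m\le T$, let $\eta_{m,\theta}$ be the distribution on $\{0,\dots,m\}$ proportional to $e^{-U_i(\theta)}$. Let
$$\mathcal U_m=\{\theta\in\mathcal U:\ F_{ij}(\theta)\le\log T\text{ for all }i\le j\le m\}.$$
The next lemma says that these users occupy the states below $m$ in only a few essentially different ways.

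**Lemma A.4 (Few occupation patterns).** The set $\mathcal U_m$ can be partitioned into $(\log T)^C$ classes such that any $\theta,\theta'$ in one class satisfy
$$\sum_i\min\{\eta_{m,\theta}(i),\eta_{m,\theta'}(i)\}\ge1/2.$$

*Proof.* We approximate the functions $F_{im}$ by polynomials and then select a few polynomials that control the others.

Up to an additive constant, $F_{im}$ is holomorphic and $O(T)$ on the polydisc of radius $4h$. By Cauchy's estimates, it has a Taylor polynomial $P_i$ of degree $O(\log T)$ with $|P_i-F_{im}|\le1/100$ on $\mathcal U$. Write $P_i=\text{const}+a_i^\top\Psi$, where $\Psi(\theta)$ lists the nonconstant monomials in $(\theta-e_1)/(4h)$ up to this degree. There are $D\lesssim(\log T)^d$ monomials. Each is bounded by 1 on $\mathcal U$, and $|a_i|\lesssim T\sqrt D$.

Start with $V=T^{-2}\,\mathrm{Id}$ and $J=\emptyset$, and scan $i=m,m-1,\dots,0$. Whenever $a_i^\top V^{-1}a_i>1$, add $i$ to $J$ and add $a_ia_i^\top$ to $V$. Each addition at least doubles $\det V$. The eigenvalues of $V$ stay between $T^{-2}$ and $O(T^3D)$, so $|J|\lesssim D\log T$. After index $i$ is processed, $a_ia_i^\top\preceq V$. Consequently, for all $\theta,\theta'\in\mathcal U$,

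$$|P_i(\theta)-P_i(\theta')|^2\le\frac{4D}{T^2}+\sum_{j\in J,\ j\ge i}|P_j(\theta)-P_j(\theta')|^2. \tag{8}$$

Take a grid of spacing $1/(100\sqrt{|J|+1})$ in $[-4\log T,4\log T]$. Classify $\theta$ by the signs of $P_j(\theta)-x$, for all $j\in J$ and all grid points $x$. Any $n\ge1$ polynomials of degree at most $g\ge1$ in $d$ variables realize $O_d((ng)^d)$ sign vectors in $\{-,0,+\}^n$ (Warren, 1968; Pollack and Roy, 1993). There are thus at most $(\log T)^C$ classes.

Let $i(\theta)$ be the least $i$ with $F_{im}(\theta)\ge-2\log T$. It exists because $F_{mm}=0$. Take $\theta,\theta'$ in one class, with $i_0=i(\theta)\le i(\theta')$. For $i_0\le j\le m$, the definition of $\mathcal U_m$ gives
$$-3\log T\le F_{i_0m}(\theta)-F_{i_0j}(\theta)=F_{jm}(\theta)\le\log T .$$
So for each such $j\in J$, the values $P_j(\theta)$ and $P_j(\theta')$ differ by at most the grid spacing. By (8),
$$|F_{im}(\theta)-F_{im}(\theta')|\le1/10\qquad\text{for all } i\ge i_0.$$

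Finally, $\eta_{m,\theta}(i)$ is proportional to $e^{F_{im}(\theta)}$. For both users, the indices below $i_0$ have total weight at most $1/T$, while index $m$ has weight 1. The overlap is therefore at least $e^{-1/5}/(1+1/T)\ge1/2$. ∎

#### A.4.4 Proof of Proposition A.2

**Step 1: The first trapped user in a ball.** For $\zeta\in\mathcal Z=e_1+[-h,h]^d$, let $B_\zeta\subset\mathcal U$ be the closed ball with center $\zeta$ and radius $h$. Let $k=k(\zeta)$ be the largest integer such that $H_k\le T_1$ throughout $B_\zeta$. Then

$$F_{ij}\le\log T\ \text{ on }B_\zeta\qquad\text{for all }i\le j<k. \tag{9}$$

By (6), $H_k$ is nondecreasing in the first coordinate. It therefore attains its maximum over $B_\zeta$ at a boundary point $\theta_\zeta=\zeta+hn_\zeta$, with $|n_\zeta|=1$. By (7) and the maximality of $k$, we have $H_k(\theta_\zeta)\gtrsim T$.

Apply Lemma A.3 at two antipodal points of $B_\zeta$, keeping only the terms with $i=j$. Lemma A.1 then gives

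$$k(\zeta)\lesssim R. \tag{10}$$

**Step 2: The trap is long.** Write $\theta=\theta_\zeta$, and call $e^{F_{ij}(\theta)}$ the *weight* of the pair $(i,j)$. Since $d\ge2$, there is a unit vector $v\perp n_\zeta$. For $0<t\le h$, both points
$$\theta_\pm=\theta\pm tv-(t^2/h)n_\zeta$$
lie in $B_\zeta$ and are at distance at least $t$ from $\theta$.

Suppose $\omega(i,j)\le t^{-2}$. By (6),
$$F_{ij}(\theta_\pm)\ge F_{ij}(\theta)\pm t\,v^\top\nabla F_{ij}(\theta)-C .$$
For at least one sign, the right side is at least $F_{ij}(\theta)-C$. Lemma A.1 then yields
$$t^2e^{F_{ij}(\theta)}\lesssim\sum_{\vartheta\in\{\theta,\theta_+,\theta_-\}}e^{F_{ij}(\vartheta)}\mathcal L_\vartheta(\pi_i).$$

By Lemma A.3, the pairs $i\le j<k$ of length at most $t^{-2}$ have total weight $O(R/t^2)$. Choose $t^2=A\gamma$ with $A$ a large constant, and put $\omega_0=1/(4A\gamma)$. As $\gamma$ is small, $t\le h$ and $\omega_0\ge1$. The pairs of length greater than $4\omega_0$ then have total weight $\gtrsim T$.

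**Step 3: Assigning a window to each ball.** Put $m_0=0$. Let $m_{n+1}$ be the least index with $\omega(m_n,m_{n+1})\ge\omega_0$, or $\infty$ if there is none. The finite intervals $[m_n,m_{n+1}]$ are called *windows*. They do not depend on $\zeta$, and their lengths lie in $[\omega_0,2\omega_0]$. Every interval $[i,j]$ of length greater than $4\omega_0$ contains a window.

The long pairs from Step 2 are therefore covered by the disjoint sets
$$E_n=\{(i,j):\ i\le m_n,\ \ m_{n+1}\le j<\min(m_{n+2},k)\}.$$
At most $T$ of these sets are nonempty, so discarding those of weight below $1/T$ removes total weight at most 1. The remaining sets have total weight $\gtrsim T$. By Lemma A.3, on one of them the weighted average of $\mathcal L_{\theta_\zeta}(\pi_i)$ is $O(\gamma)$.

Assign its window $[m,m']=[m_n,m_{n+1}]$ to $\zeta$. The weights on $E_n$ factorize as $e^{U_j}e^{-U_i}$, so

$$\sum_{i\le m}\eta_{m,\theta_\zeta}(i)\,\mathcal L_{\theta_\zeta}(\pi_i)\lesssim\gamma. \tag{11}$$

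Some pair in $E_n$ has weight at least $T^{-3}$. For this pair, write $F_{mm'}=F_{ij}-F_{im}-F_{m'j}$. Then (9) gives

$$-5\log T\le F_{mm'}(\theta_\zeta)\le\max_{B_\zeta}F_{mm'}\le\log T. \tag{12}$$

Also $\theta_\zeta\in\mathcal U_m$, by (9). *Label* $\zeta$ by its window together with the class of $\theta_\zeta$ from Lemma A.4. Each window spans at least $\omega_0$ indices, so by (10) there are at most $R\gamma(\log T)^C$ labels.

**Step 4: Each label covers little volume.** Let $\mathcal Z'$ be the set of centers with a given label, and write $F=F_{mm'}$. Lemma A.1, Lemma A.4 and (11) give

$$|\theta_\zeta-\theta_{\zeta'}|^2\lesssim\gamma\qquad\text{for }\zeta,\zeta'\in\mathcal Z'. \tag{13}$$

By (6), the unit vector field $\mathbf n=\nabla F/|\nabla F|$ is $O(1)$-Lipschitz on $\mathcal U$. Put $y=\mathbf n(\theta_\zeta)-n_\zeta$, so that $\mathbf n(\theta_\zeta)^\top y=|y|^2/2$. For $a\in[0,1]$, the point $\theta_\zeta+ahy$ lies in $B_\zeta$ by convexity. For a small constant $a$, (6) and (12) give
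$$6\log T\ge F(\theta_\zeta+ahy)-F(\theta_\zeta)\ge\Big(\frac{ah}2|\nabla F(\theta_\zeta)|-Ca^2h^2\omega_0\Big)|y|^2\gtrsim\frac{|y|^2}{\gamma}.$$
Hence $\zeta=\theta_\zeta-h\,\mathbf n(\theta_\zeta)+O(\sqrt{\gamma\log T})$. By (13), the set $\mathcal Z'$ lies in a ball of radius $O(\sqrt{\gamma\log T})$.

By (6), the continuous function $\zeta\mapsto\max_{B_\zeta}F$ increases at rate $\gtrsim1/\gamma$ in direction $e_1$. The subset of $\mathcal Z$ where it lies in $[-5\log T,\log T]$ thus meets each line parallel to $e_1$ in length $O(\gamma\log T)$. By (12), this subset contains $\mathcal Z'$. Fubini's theorem shows that $\mathcal Z'$ is contained in a set of volume $O((\gamma\log T)^{(d+1)/2})$.

**Step 5: Combining.** Every point of $\mathcal Z$ has a label. Therefore
$$(2h)^d\le R\gamma\cdot\gamma^{(d+1)/2}(\log T)^C=T\gamma^{(d+5)/2}(\log T)^C .$$
Solving for $R=\gamma T$ proves Proposition A.2, and hence Theorem 5.4. ∎

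### A.5 Proof of the Lower Bound for Counting Routers

**Step 1: The instance.** Let $z$ again be uniform on the unit ball. The fallback costs 1, and two free models have features $\pm Lz$. Let $b$ solve $\mathbb E\mu(b|z_1|)=q$, and assume $LS\ge b$. Consider the users $\theta=bu/L$ with $|u|=1$, indexed by $u$. Choosing the free model by the sign of $z^\top u$ gives satisfaction exactly $q$, so $c^*_\theta=0$.

Put $\mathcal L_u(\pi)=2c(\pi)+q-s_u(\pi)$. Let $\tilde\pi$ be obtained from $\pi$ by replacing the fallback with a fixed free model. Then $s_u(\tilde\pi)\le q$ and
$$\mathcal L_u(\pi)\ge c(\pi)+q-s_u(\tilde\pi).$$
A wrong choice between the free models loses $\gtrsim|z^\top u|$ in satisfaction. Using (4) with thresholds zero, we obtain

$$\mathcal L_u(\pi)\ge|s_u(\pi)-q|,\qquad\mathcal L_u(\pi)+\mathcal L_{u'}(\pi)\gtrsim|u-u'|^2. \tag{14}$$

Let $\ell_t=\mathbb E_u\mathcal L_u(\pi_{t,W_t})$. By (1) and Lemma 3.2,
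$$\sum_{t=0}^{T-1}\ell_t\le R:=2\big(\sup_\theta\mathrm{Regret}_T(\theta)\big)^++C\sqrt{T\log T}.$$
Put $\gamma=R/T$, which we may again assume is small. Below, "average" refers to the times $T/2\le t<T$.

**Step 2: Good counts.** By (14), $\mathbb E_u|W_t-qt|\le R+\sqrt T\le2R$. Define
$$G_{t,u}=\{x\in\{0,\dots,t\}:\ |x-qt|\le16R,\ \ \mathcal L_u(\pi_{t,x})\le24\gamma\}.$$
By Markov's inequality, the average of $\mathbb P_u(W_t\in G_{t,u})$ is at least $3/4$.

**Step 3: Each user needs many good counts.** Let $f_t$ be the mass function of $W_t$, and let $B_j$ be that of $\mathrm{Binomial}(j,q)$. Put $g_t(x)=f_t(x)(s_u(\pi_{t,x})-q)$, so that $\|g_t\|_1\le\ell_t$. With $(\partial g)(x)=g(x-1)-g(x)$, one round gives $f_{t+1}=B_1*f_t+\partial g_t$. Iterating,
$$f_t=B_n*f_{t-n}+\sum_{j=0}^{n-1}(\partial B_j)*g_{t-1-j}.$$

The binomial distribution is unimodal, so $\|\partial B_j\|_1=2\|B_j\|_\infty\lesssim(j+1)^{-1/2}$. Hence
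$$\mathbb P_u(W_t\in G_{t,u})\le\frac{C|G_{t,u}|}{\sqrt n}+C\sum_{j<n}\frac{\ell_{t-1-j}}{\sqrt{j+1}}.$$

Take $n=\lceil a/\gamma^2\rceil$ for a small constant $a$. Then $n\le T/2$ for large $T$. The average of the last term is $O(\gamma\sqrt n)$, which is at most $1/4$. The average of $|G_{t,u}|$ is therefore $\gtrsim1/\gamma$.

**Step 4: Combining.** Choose $\gtrsim\gamma^{-(d-1)/2}$ unit vectors at mutual distances at least $C\sqrt\gamma$. For large enough $C$, (14) makes their sets $G_{t,u}$ disjoint at each time $t$. All of these sets lie in an interval containing at most $32R+1$ integers. Thus $\gamma^{-(d+1)/2}\lesssim R=\gamma T$, which gives $R\gtrsim T^{(d+1)/(d+3)}$. This exponent exceeds $1/2$, so Theorem 5.5 follows. ∎
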